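# A Direct Proof of the Learning Guarantee for Discriminative Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main learning guarantee of Cortes, Mohri, Suresh and Zhang for discriminative multiple-source adaptation (DMSA) with conditional Maxent. The existing argument passes through induced density estimates, a fixed-point theorem and a triangle inequality for Rényi divergences. We show that none of these is needed. With the uniform choice of the mixing parameter, the guarantee follows from one application of Jensen's inequality and a standard concentration estimate, and the resulting bound is smaller. We also give a short proof of their general guarantee for arbitrary target distributions. That statement implies the existence of Nash equilibria in symmetric two-player games, which explains why we keep a fixed-point argument for it.

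## 1 Introduction

A learner often has several predictors, each accurate on its own domain, and must serve a population that mixes these domains in unknown proportions. This is the problem of *multiple-source adaptation* (MSA). A natural approach is to train a classifier to recognize the domain of an input, and to let its probabilities weight the predictors. How accurate is the resulting combination? How much machinery does it take to prove that it is accurate?

Cortes, Mohri, Suresh and Zhang (2021) answered the first question. Their solution, DMSA, rescales the probabilities of the classifier by a vector $z$ in the simplex. Their main theorem is a finite-sample bound for a classifier trained by conditional Maxent: for a suitable $z$, the loss on every mixture of the $p$ sources is at most $p\epsilon$, up to estimation and approximation factors, where $\epsilon$ bounds the loss of each predictor on its own domain. This paper addresses the second question.

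**Main contributions.** We prove that theorem, with the same hypotheses and a smaller bound, by taking $z$ uniform. Every target mixture is at most $p$ times the pooled source distribution, and the stated bound already contains a factor $p$. There is therefore no need to balance the losses of the different domains, which is the purpose of the fixed point. Under the pooled distribution, Bayes' rule turns the weight of each predictor directly into its source distribution, so induced densities and their divergences are not needed either. The complete proof consists of Proposition 2, Proposition 3 and the two lines proving Theorem 4.

The remaining results are complements, and the main proof does not use them. In Section 4.2, we prove the general guarantee of Cortes et al. for arbitrary targets, without their triangle inequality and without their additive slack. In Section 4.3, we show that the finite-sample bound also holds for the parameter defined by their optimization problem, that another parameter removes the factor $p$, and that the general guarantee contains an equilibrium existence theorem.

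**Related work.** Mansour, Mohri and Rostamizadeh (2008) introduced distribution-weighted combinations and obtained a robust one from Brouwer's theorem. Hoffman, Mohri and Zhang (2018) extended this result to stochastic labels, and Cortes et al. (2021) build on that extension. The closest precursor of our argument is Theorem 8 of Mansour, Mohri and Rostamizadeh (2009), which gives the bound $p\epsilon$ for the uniform rule when the source densities are known exactly. Our Proposition 2 adapts their computation to an estimated classifier. What we add is the observation that this computation can replace the whole adaptation analysis behind the DMSA theorem. Weighting experts by the outputs of a classifier goes back at least to Jacobs et al. (1991). Our concentration step is the usual stability argument for regularized risk minimization (see Steinwart and Christmann, 2008), and we claim no novelty for it.

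More recent work studies other combination rules. Dann et al. (2025) give regret bounds for model routing, Cortes, Mohri and Zhong (2026) obtain robust gates for generative models from Kakutani's theorem, and Zemer, Mansour and Fine (2026) give a convex formulation with a posteriori risk certificates. These results concern different guarantees, and we know of no earlier simplification of the DMSA theorem.

We first fix the setting and notation (Section 2).

## 2 Learning Scenario

We use the setting of Cortes et al. (2021). The sources $\mathscr D_1,\dots,\mathscr D_p$ are distributions over $\mathscr X\times\mathscr Y$ with the same conditional distribution of $y$ given $x$. We use discrete notation; for densities, sums become integrals. Let $\Delta$ be the simplex of $\mathbb R^p$, let $\mathscr D_\lambda=\sum_k\lambda_k\mathscr D_k$, and let $\mathcal D=\{\mathscr D_\lambda:\lambda\in\Delta\}$ be the set of mixtures.

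The pointwise loss of a predictor $h$ is $\ell_h(x,y)=\ell(h(x),y)$ in the regression model and $\ell_h(x,y)=\ell(h(x,y))$ in the probability model. In both, $\ell$ is nonnegative, and it is convex and continuous in the prediction. All our proofs cover the two models at once. We write $\mathcal L(\mathscr P,h)=\mathbb E_{\mathscr P}[\ell_h]$. The source predictors $h_1,\dots,h_p$ satisfy $\mathcal L(\mathscr D_k,h_k)\le\epsilon$ and $\ell_{h_k}\le M$, for some $\epsilon,M>0$.

The *pooled distribution* is $\mathscr D=\frac1p\sum_k\mathscr D_k$. Choosing a domain $k$ uniformly and then an input $x$ from it gives the distribution $\mathscr Q(x,k)=\frac1p\mathscr D_k(x)$. Since the sources share their conditional distribution, Bayes' rule reads

$$
\mathscr D_k(x,y)=p\,\mathscr Q(k|x)\,\mathscr D(x,y). \tag{1}
$$

Statements involving $\mathscr Q(k|x)$ refer to points with $\mathscr D(x)>0$.

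For $\alpha>1$, the exponentiated Rényi divergence and its limit are

$$
\mathsf d_\alpha(\mathscr P\,\|\,\mathscr R)=\Big(\mathbb E_{\mathscr R}\big[(\mathscr P/\mathscr R)^\alpha\big]\Big)^{\frac1{\alpha-1}},
\qquad
\mathsf d_\infty(\mathscr P\,\|\,\mathscr R)=\sup \mathscr P/\mathscr R .
$$

Both are at least one, and both are taken to be infinite unless $\mathscr P\ll\mathscr R$. The divergence to the set $\mathcal D$ is the infimum over its elements. A bound containing an infinite divergence is vacuous, so in each proof we assume that the divergences in the bound are finite.

## 3 Discriminative MSA Solution

We recall the solution and the theorem to be proved, and then give the inequality on which our proof rests.

### 3.1 Previous Guarantee

Given positive conditional probability estimates $\widehat{\mathscr Q}(k|x)$ and a parameter $z\in\Delta$, the DMSA predictor is

$$
\widehat g_z=\sum_{k=1}^p\frac{z_k\widehat{\mathscr Q}(k|x)}{\sum_{j=1}^p z_j\widehat{\mathscr Q}(j|x)}\,h_k .
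$$

Conditional Maxent produces the estimates from an i.i.d. sample $(x_1,k_1),\dots,(x_m,k_m)$ drawn from $\mathscr Q$. Fix a feature map $\Phi\colon\mathscr X\times[p]\to\mathbb R^N$ with $\|\Phi\|\le r$ and a regularization parameter $\mu>0$. Define

$$
\mathsf p_w[k|x]=\frac{e^{w\cdot\Phi(x,k)}}{\sum_j e^{w\cdot\Phi(x,j)}},\qquad f_{x,k}(w)=-\log\mathsf p_w[k|x].
$$

Let $\widehat w$ and $w^*$ be the respective minimizers of the strongly convex objectives

$$
\widehat F(w)=\mu\|w\|^2+\frac1m\sum_{i=1}^m f_{x_i,k_i}(w),
\qquad
F(w)=\mu\|w\|^2+\mathbb E_{(x,k)\sim\mathscr Q}[f_{x,k}(w)].
$$

The Maxent estimate is $\widehat{\mathscr Q}=\mathsf p_{\widehat w}$, and its population version is $\mathscr Q^*=\mathsf p_{w^*}$. The approximation error is measured by

$$
\mathsf d^*=\sup_x\mathsf d_\infty\big(\mathscr Q^*(\cdot|x)\,\|\,\mathscr Q(\cdot|x)\big),
\qquad
\mathsf d'^*=\sup_x\mathsf d^2_\infty\big(\mathscr Q(\cdot|x)\,\|\,\mathscr Q^*(\cdot|x)\big).
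$$

For $\delta\in(0,1)$, the estimation error is measured by

$$
\tau=\frac{2\sqrt2\,r^2}{\mu\sqrt m}\Big[1+\sqrt{\log(1/\delta)}\Big].
$$

**Theorem 1 (Cortes et al., 2021, DMSA theorem).** *Let $\widehat{\mathscr Q}$ be the Maxent estimate. Some $z\in\Delta$ has the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$, every target $\mathscr D_T\in\mathcal D$ satisfies*

$$
\mathcal L(\mathscr D_T,\widehat g_z)\le\epsilon\,p\,e^{3\tau}\,\mathsf d^*\,\mathsf d'^* .
$$

### 3.2 Uniform Parameter

Let $u=(1/p,\dots,1/p)$. Since the estimates sum to one, the normalization in the predictor cancels, and $\widehat g_u=\sum_k\widehat{\mathscr Q}(k|x)h_k$.

**Proposition 2.** *If $\widehat{\mathscr Q}(k|x)\le a\,\mathscr Q(k|x)$ for all $x$ and $k$, then $\mathcal L(\mathscr D_T,\widehat g_u)\le ap\epsilon$ for every $\mathscr D_T\in\mathcal D$.*

**Proof.** We have

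$$
\mathcal L(\mathscr D_T,\widehat g_u)
\le p\,\mathbb E_{\mathscr D}\big[\ell_{\widehat g_u}\big]
\le p\sum_{k=1}^p\mathbb E_{\mathscr D}\big[\widehat{\mathscr Q}(k|x)\,\ell_{h_k}\big]
\le a\sum_{k=1}^p\mathcal L(\mathscr D_k,h_k)\le ap\epsilon .
$$

The first inequality holds because $\mathscr D_T\le\sum_k\mathscr D_k=p\mathscr D$. The second is Jensen's inequality. The third uses the hypothesis and (1). ∎

It thus suffices to bound the estimated probabilities from above.

## 4 Learning Guarantees

We complete the proof of Theorem 1 in Section 4.1. We then treat arbitrary targets (Section 4.2) and compare the proofs and the choices of parameter (Section 4.3).

### 4.1 Conditional Maxent

We use the inequality of McDiarmid (1989): if a function $G$ of $m$ independent variables changes by at most $c$ when any one variable is replaced, then $G\le\mathbb E[G]+c\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$. The next estimate is also stated by Cortes et al. (2021). We prove it in full.

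**Proposition 3.** *With probability at least $1-\delta$, the Maxent estimate satisfies $|\log\widehat{\mathscr Q}(k|x)-\log\mathscr Q^*(k|x)|\le\tau$ for all $x$ and $k$.*

**Proof.** Each $f_{x,k}$ is convex, and its gradient $\sum_j\mathsf p_w[j|x]\Phi(x,j)-\Phi(x,k)$ has norm at most $2r$. Let $G=\|\nabla\widehat F(w^*)\|$. Since $\widehat F$ is $2\mu$-strongly convex and $\nabla\widehat F(\widehat w)=0$,

$$
2\mu\|w^*-\widehat w\|^2\le\nabla\widehat F(w^*)\cdot(w^*-\widehat w)\le G\,\|w^*-\widehat w\| .
$$

Hence, for all $x$ and $k$,

$$
|f_{x,k}(\widehat w)-f_{x,k}(w^*)|\le2r\|\widehat w-w^*\|\le rG/\mu . \tag{2}
$$

The vectors $\xi_i=\nabla f_{x_i,k_i}(w^*)$ are i.i.d. and have norm at most $2r$. Bounded gradients allow differentiation under the expectation, so $0=\nabla F(w^*)=2\mu w^*+\mathbb E[\xi_i]$. Therefore

$$
G=\Big\|\frac1m\sum_{i=1}^m\big(\xi_i-\mathbb E[\xi_i]\big)\Big\| .
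$$

By independence, $\mathbb E[G]\le\sqrt{\mathbb E[G^2]}\le2r/\sqrt m$. Replacing one sample point changes $G$ by at most $4r/m$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$
G\le\frac{2r}{\sqrt m}\Big[1+\sqrt{2\log(1/\delta)}\Big]\le\frac{\mu\tau}{r}.
$$

Substituting this into (2) gives the claim. ∎

**Theorem 4 (DMSA).** *Let $\widehat{\mathscr Q}$ be the Maxent estimate. For each $\delta\in(0,1)$, with probability at least $1-\delta$, every target $\mathscr D_T\in\mathcal D$ satisfies*

$$
\mathcal L(\mathscr D_T,\widehat g_u)\le\epsilon\,p\,e^{\tau}\,\mathsf d^* .
$$

*In particular, Theorem 1 holds with $z=u$.*

**Proof.** On the event of Proposition 3, we have $\widehat{\mathscr Q}(k|x)\le e^\tau\mathscr Q^*(k|x)\le e^\tau\mathsf d^*\mathscr Q(k|x)$. Apply Proposition 2 with $a=e^\tau\mathsf d^*$. Theorem 1 follows because $e^{2\tau}\mathsf d'^*\ge1$. ∎

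This completes the proof of the main theorem. The exponent is a third of the original one, and the factor $\mathsf d'^*$ is gone. The parameter does not depend on the sample, the sources or $\delta$. The proof used neither the bound $M$ nor the continuity of the loss.

### 4.2 General Guarantee

Cortes et al. derive Theorem 1 from a guarantee for arbitrary positive estimates $\widehat{\mathscr Q}(k|x)$ and arbitrary targets. We did not need that result, but it is of independent interest and also has a short proof. It is stated in terms of the induced distributions

$$
\widehat{\mathscr D}_k(x,y)=\frac{\widehat{\mathscr Q}(k|x)\,\mathscr D(x,y)}{\widehat{\mathscr Q}(k)},
\qquad
\widehat{\mathscr Q}(k)=\mathbb E_{\mathscr D}\big[\widehat{\mathscr Q}(k|x)\big].
$$

Like Mansour et al. (2008), we use Brouwer's theorem: every continuous map from $\Delta$ to itself has a fixed point. We apply it to the map of Nash (1951), which needs no slack parameter. Inequality (3) below is familiar from the analysis of specialist experts (Freund et al., 1997; Blum and Mansour, 2007).

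**Proposition 5.** *There is a $z\in\Delta$ with $\mathcal L(\widehat{\mathscr D}_k,\widehat g_z)\le\mathcal L(\widehat{\mathscr D}_k,h_k)$ for every $k$.*

**Proof.** Define

$$
R_k(z)=\mathbb E_{\mathscr D}\big[\widehat{\mathscr Q}(k|x)(\ell_{\widehat g_z}-\ell_{h_k})\big]
=\widehat{\mathscr Q}(k)\big[\mathcal L(\widehat{\mathscr D}_k,\widehat g_z)-\mathcal L(\widehat{\mathscr D}_k,h_k)\big].
$$

Jensen's inequality gives $\sum_kz_k\widehat{\mathscr Q}(k|x)(\ell_{\widehat g_z}-\ell_{h_k})\le0$ at every point, so

$$
\sum_{k=1}^p z_kR_k(z)\le0\qquad\text{for all }z\in\Delta. \tag{3}
$$

It also gives $\ell_{\widehat g_z}\le M$, so each $R_k$ is continuous on $\Delta$ by dominated convergence. Let $R_k^+=\max(R_k,0)$ and $s=\sum_kR_k^+$. At a fixed point of $z\mapsto(z+R^+(z))/(1+s(z))$, we have $R_k^+=sz_k$ for all $k$. If $s>0$, then $R_k=sz_k$ whenever $z_k>0$, so $\sum_kz_kR_k=s\|z\|^2>0$, contrary to (3). Thus $s=0$, which is the claim. ∎

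We now transfer the loss from one distribution to the next. This avoids any inequality between divergences.

**Theorem 6.** *For the parameter $z$ of Proposition 5, every $\alpha>1$ and every distribution $\mathscr D_T$,*

$$
\mathcal L(\mathscr D_T,\widehat g_z)\le
\big[\widehat\epsilon\;\widehat{\mathsf d}'\big]^{\frac{\alpha-1}{\alpha}}
\big[\mathsf d_{2\alpha}(\mathscr D_T\,\|\,\mathcal D)\big]^{\frac{2\alpha-1}{2\alpha}}M^{\frac1\alpha},
$$

*where $\widehat\epsilon=(\epsilon\,\widehat{\mathsf d})^{\frac{\alpha-1}{\alpha}}M^{\frac1\alpha}$, $\widehat{\mathsf d}=\max_k\mathsf d_\alpha(\widehat{\mathscr D}_k\,\|\,\mathscr D_k)$ and $\widehat{\mathsf d}'=\max_k\mathsf d_{2\alpha-1}(\mathscr D_k\,\|\,\widehat{\mathscr D}_k)$.*

**Proof.** Rescaling $\ell$, $\epsilon$ and $M$ together multiplies both sides by the same factor, so we may take $M=1$. For $0\le f\le1$ and $\beta>1$, Hölder's inequality gives, as in Lemma 1 of Mansour et al. (2009),

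$$
\mathbb E_{\mathscr P}[f]
\le\mathbb E_{\mathscr R}\big[(\mathscr P/\mathscr R)^\beta\big]^{\frac1\beta}\,
\mathbb E_{\mathscr R}\big[f^{\frac\beta{\beta-1}}\big]^{\frac{\beta-1}\beta}
\le\big[\mathsf d_\beta(\mathscr P\,\|\,\mathscr R)\,\mathbb E_{\mathscr R}[f]\big]^{\frac{\beta-1}\beta}.
$$

Apply this with $\beta=\alpha$, $2\alpha-1$ and $2\alpha$ in turn. For all $k\in[p]$ and $\lambda\in\Delta$,

$$
\begin{aligned}
\mathcal L(\widehat{\mathscr D}_k,\widehat g_z)&\le\mathcal L(\widehat{\mathscr D}_k,h_k)\le\widehat\epsilon,\\
\mathcal L(\mathscr D_k,\widehat g_z)&\le\big[\widehat\epsilon\;\widehat{\mathsf d}'\big]^{\frac{2\alpha-2}{2\alpha-1}},\\
\mathcal L(\mathscr D_T,\widehat g_z)&\le\Big[\mathsf d_{2\alpha}(\mathscr D_T\,\|\,\mathscr D_\lambda)\sum_k\lambda_k\mathcal L(\mathscr D_k,\widehat g_z)\Big]^{\frac{2\alpha-1}{2\alpha}}.
\end{aligned}
$$

Substitute the second line into the third and take the infimum over $\lambda$. ∎

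The general guarantee of Cortes et al. is this inequality with an arbitrarily small positive slack added to $\widehat\epsilon$. The same proof covers the generative solution, which uses direct density estimates $\widehat{\mathscr D}_k(x)$: replace $\widehat{\mathscr Q}(k|x)\mathscr D(x)$ by $\widehat{\mathscr D}_k(x)$ and $\widehat{\mathscr Q}(k)$ by one.

### 4.3 Comparison of the Proofs and Guarantees

The arXiv version of Cortes et al. (2021) lays out the following route to Theorem 1, deferring the details to a full version.

1. Convert the classifier into densities $\widehat{\mathscr D}_k$, and identify DMSA with the generative solution after a change of parameter.
2. Invoke the guarantee of Hoffman et al. (2018), which rests on Brouwer's theorem and Hölder's inequality.
3. Prove a triangle inequality for Rényi divergences, and use it to pass from estimated mixtures to true mixtures.
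4. Prove a concentration bound for conditional Maxent.
5. Bound the divergences between $\widehat{\mathscr D}_k$ and $\mathscr D_k$ in both directions.

Our proof keeps step 4 and replaces the other four by the single display in Proposition 2.

**Optimized parameters.** Theorem 1 asserts that a good parameter exists. One may also want the bound for the particular parameter sought by the algorithm of Cortes et al., which in our notation is a solution of

$$
\min_{z\in\Delta}\ \max_{k}\ \Big[\mathcal L(\widehat{\mathscr D}_k,\widehat g_z)-\sum_j\lambda_j\mathcal L(\widehat{\mathscr D}_j,\widehat g_z)\Big],
\qquad \lambda_j=\frac{z_j\widehat{\mathscr Q}(j)}{\sum_i z_i\widehat{\mathscr Q}(i)}. \tag{4}
$$

The next result covers that parameter and the one from Proposition 5. Both depend on the sample.

**Corollary 7.** *Let $\widehat{\mathscr Q}$ be the Maxent estimate. With probability at least $1-\delta$, the following hold for every $\mathscr D_T\in\mathcal D$.*

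*(i) The parameter of Proposition 5 satisfies $\mathcal L(\mathscr D_T,\widehat g_z)\le\epsilon\,e^{2\tau}\,\mathsf d^*\sqrt{\mathsf d'^*}$.*

*(ii) Every global solution of (4) satisfies $\mathcal L(\mathscr D_T,\widehat g_z)\le\epsilon\,p\,e^{3\tau}\,\mathsf d^*\,\mathsf d'^*$.*

**Proof.** By linearity, it suffices to treat $\mathscr D_T=\mathscr D_k$. Set $a=e^\tau\mathsf d^*$, $b=e^\tau\sqrt{\mathsf d'^*}$ and $c_k=p\widehat{\mathscr Q}(k)\le p$. On the event of Proposition 3, we have $\mathscr Q(k|x)/b\le\widehat{\mathscr Q}(k|x)\le a\mathscr Q(k|x)$. By (1), this means

$$
\mathscr D_k/b\le c_k\widehat{\mathscr D}_k\le a\mathscr D_k .
$$

Summing the left inequality over all points gives $c_k\ge1/b$.

For (i), we obtain $\mathcal L(\mathscr D_k,\widehat g_z)\le bc_k\mathcal L(\widehat{\mathscr D}_k,\widehat g_z)\le bc_k\mathcal L(\widehat{\mathscr D}_k,h_k)\le ab\epsilon$.

For (ii), multiply the $k$th bracket in (4) by $\widehat{\mathscr Q}(k)$. The resulting functions of $z$ are continuous and satisfy (3) with equality, so the fixed-point argument of Proposition 5 shows that the optimal value of (4) is at most zero. At a solution, this fact and (3) give

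$$
\mathcal L(\widehat{\mathscr D}_k,\widehat g_z)
\le\sum_j\lambda_j\mathcal L(\widehat{\mathscr D}_j,\widehat g_z)
\le\sum_j\lambda_j\mathcal L(\widehat{\mathscr D}_j,h_j)
\le\max_j\frac{a\epsilon}{c_j}\le ab\epsilon .
$$

Hence $\mathcal L(\mathscr D_k,\widehat g_z)\le bc_k\cdot ab\epsilon\le pab^2\epsilon$. ∎

**The role of the fixed point.** Part (i) shows that a fixed point can remove the factor $p$. Could Theorem 6, which has no such factor, be proved by convexity alone, as Proposition 2 was? Any proof of it would also prove that every finite symmetric two-player game has a symmetric Nash equilibrium. The following reduction adapts the encoding of games as Leontief economies due to Codenotti et al. (2006).

Let $A$ be the $p\times p$ payoff matrix of such a game. After an increasing affine change of payoffs, its entries are positive and its row sums are below one. Take $\mathscr X=\{0,1,\dots,p\}$, a single label $y=0$ and the absolute loss. Let $\mathscr D_k(i)=A_{ki}$ for $i\in[p]$, with the remaining mass at $0$. Let $h_k$ equal $1/A_{kk}$ at the point $k$ and zero elsewhere, so that $\epsilon=1$. With $\widehat{\mathscr Q}=\mathscr Q$, we have $\widehat g_z(0)=0$ and

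$$
v_i:=\widehat g_z(i)=\frac{z_i}{(A^\top z)_i},\qquad
\mathcal L(\mathscr D_k,\widehat g_z)=(Av)_k,\qquad
z^\top Av=1 .
$$

Theorem 6, with $\mathscr D_T=\mathscr D_k$ and $\alpha\to\infty$, gives a $z$ with $(Av)_k\le1$ for all $k$. The version with slack gives the same by compactness. Since $z^\top Av=1$, equality holds on the support of $z$, which is also the support of $v$. Thus $v/\|v\|_1$ is a best response to itself.

The earlier route to Theorem 1 therefore passes through a statement that contains an equilibrium existence theorem. The proof of Theorem 4 avoids this step altogether.

## 5 Conclusion

The finite-sample guarantee for DMSA follows from Bayes' rule, Jensen's inequality and the concentration of one empirical gradient. It holds, with a smaller bound, for the predictor that simply averages the source predictors with the probabilities of the domain classifier. A fixed point enters only for guarantees without the factor $p$ or for optimized parameters, and these also have short proofs.
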